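# Beyond Grids: Sharp Simultaneous Bounds on Error Types in Selective Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective classifier is usually tuned by inspecting its error bounds and then choosing an operating point. Jemelen et al. [2026] bound eight selective metrics on a grid fixed in advance, and divide the error probability by the grid size. Rava and Gang [2026] remove the grid for the false positive and false negative rates, but fix the error target in advance. We show that neither needs to be fixed, and we find the sharp price. With $m$ calibration points, ordinary Clopper–Pearson bounds hold at all thresholds at once after a multiplicity correction of order $\log m\,\log\log m$. With one threshold per predicted class, the correction is $\log m\,(\log\log m)^2$. Both results are explicit, distribution-free, finite-sample inequalities, and a limit law shows that their leading constants are optimal. At the settings of Jemelen et al., the one-threshold result improves every non-trivial conditional bound and extends it from 50 thresholds to all of them.

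## 1 Introduction

In medical screening, a classifier that may abstain is judged on several error types. The acceptable level of each is seldom known beforehand. A user typically looks at the guaranteed false positive rate (FPR), false negative rate (FNR) and positive predictive value (PPV) across coverages, and only then decides.

Building on Selection with Guaranteed Risk [Geifman and El-Yaniv, 2017], Jemelen et al. [2026] provide such guarantees, also for sensitivity (SE), specificity (SP) and three selective risks. Their Propositions 1 and 2 concern one fixed threshold, and a union bound extends them to a grid. A coarse grid misses operating points, and a fine grid weakens every bound. We ask what it costs to cover all thresholds.

**Related Work.** Learn then Test [Angelopoulos et al., 2021] applies exact binomial tests to the accepted sample, and Yu and Liu [2026] certify risk, acceptance and utility jointly. Both use finite grids.

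The closest work is Rava and Gang [2026]. For FPR and FNR with a prespecified target, they couple the search over all threshold pairs to one Bernoulli walk and compute its crossing probability exactly. That walk depends on the target, so their guarantee does not cover a target chosen from the data, or the reported value of a bound.

Bounds on whole curves follow from uniform concentration [Vemuri and Srebro, 2020]. They also follow from separate bands for the numerator and the denominator [Berk and Jones, 1979, Dümbgen and Wellner, 2023], which pay for two deviations instead of one. Song et al. [2026] bound realized false discovery proportions rather than population rates. For a single distribution function, the asymptotics of bands with equal local levels are known [Gontscharuk et al., 2016, Moscovich et al., 2016]. Proposition 3 below is a counterpart for ratios of two unknown probabilities.

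Our proofs use mixtures of likelihood ratios [Robbins, 1970], reverse martingales of empirical processes [Shorack and Wellner, 2009], and the iteration of maximal inequalities due to Cairoli [1970].

**Our Contributions.**

1. **One threshold.** A closed-form correction makes the Clopper–Pearson bound valid at every threshold, for each of the eight metrics (Proposition 1).
2. **Two thresholds.** For FPR, FNR, SE and SP, we give an exact distribution-free calibration over all threshold pairs and a closed-form bound on it (Proposition 2).
3. **Sharpness.** We find the limit of the worst-case failure probability in both cases (Proposition 3).
4. **Comparison.** At equal nominal level, our bounds dominate the conditional bounds of Jemelen et al. on every sample (Proposition 4).

## 2 Problem setting: selective metrics and simultaneous bounds

Let $S_n$ be an i.i.d. sample from a law $\mathbb P$ on $\mathcal X\times\{0,1\}$. A classifier $f$ and a real confidence function $\kappa_f$ are fixed independently of $S_n$. At threshold $\theta$, an input is accepted when $\kappa_f(x)\ge\theta$. Ties are allowed, and no link between confidence and loss is assumed.

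**Selective metrics.** Each metric has the form
$$M(\theta)=\mathbb P(\mathcal E\mid\mathcal D,\ \kappa_f(X)\ge\theta)$$
for a reference event $\mathcal D$ and an error event $\mathcal E\subseteq\mathcal D$, with $0/0=0$.

| $M$ | $\mathcal D$ | $\mathcal E$ |
|---|---|---|
| Risk for a binary loss $L$ (0/1, FP or FN) | whole space | $L(f(X),Y)=1$ |
| FPR $=1-$SP | $Y=0$ | $f(X)=1,\ Y=0$ |
| FNR $=1-$SE | $Y=1$ | $f(X)=0,\ Y=1$ |
| $1-$PPV | $f(X)=1$ | $f(X)=1,\ Y=0$ |

Let $m\ge1$ be the number of sample points in $\mathcal D$. All probabilities are conditional on which points these are, so levels may depend on $m$. Let $A_\theta$ and $B_\theta$ count the accepted sample points in $\mathcal E$ and in $\mathcal D\setminus\mathcal E$.

**Two-threshold rules.** Given a fixed real score $s$ and a pair $t=(t_0,t_1)$ with $t_0<t_1$, predict $0$ if $s(x)\le t_0$, predict $1$ if $s(x)\ge t_1$, and abstain otherwise. For FPR and FNR, define $M(t)$, $A_t$ and $B_t$ as above from this rule's decisions. These acceptance regions are not nested.

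**The Clopper–Pearson bound.** Write
$$p(i,j,R)=\mathbb P\big(\mathrm{Bin}(i+j,R)\le i\big).$$
For $j\ge1$ this equals $\mathbb P(\mathrm{Beta}(i+1,j)>R)$. It is non-decreasing in $i$ and non-increasing in $j$ and $R$. Let $U_\gamma(i,j)$ solve $p(i,j,\cdot)=\gamma$, with $U_\gamma(i,0)=1$. Then $R>U_\gamma(i,j)$ if and only if $p(i,j,R)<\gamma$. Throughout,
$$0<\gamma\le1/20,\qquad \ell=\log(1/\gamma).$$

**The grid framework.** Let $N_\theta$ be the total number of accepted points. For FPR, FNR and $1-$PPV, Proposition 2 of Jemelen et al. [2026] gives the bound
$$\widetilde U_\gamma(\theta)=\min\left\{1,\ \frac{N_\theta\,U_\gamma(A_\theta,N_\theta-A_\theta)}{\big(A_\theta+B_\theta-\sqrt{n\ell/2}\big)_+}\right\},$$
read as $1$ when the denominator vanishes. On a fixed grid of $K$ thresholds, it fails with probability at most $2K\gamma$.

## 3 Control over the selective metrics at all thresholds

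**One threshold.** The factor $2K$ can be replaced by one that involves no grid.

**Proposition 1.** *For each metric of Section 2 and every law,*
$$\mathbb P\big(\exists\theta\in\mathbb R:\ M(\theta)>U_\gamma(A_\theta,B_\theta)\big)\le\gamma\,\Lambda_1(m,\gamma),$$
*where*
$$\Lambda_1(m,\gamma)=1+(2\ell+1)\log\Big(1+\sqrt{3m/\ell}\Big).$$

The threshold and the target may therefore be chosen from the data in any way. Several metrics are controlled jointly by adding their failure probabilities.

**Two thresholds.** Let $W_{(1)}<\dots<W_{(m)}$ be uniform order statistics on $(0,1)$, and put
$$R_{ij}=\frac{W_{(i+1)}}{W_{(i+1)}+1-W_{(m+1-j)}},\qquad \Pi_m=\min_{i\ge0,\ j\ge1,\ i+j\le m}p(i,j,R_{ij}).$$

**Proposition 2.** *For FPR or FNR and every law,*
$$\mathbb P\big(\exists t:\ M(t)>U_\gamma(A_t,B_t)\big)\le\mathbb P(\Pi_m<\gamma)\le\gamma\,\Lambda_2(m,\gamma),$$
*where*
$$\Lambda_2(m,\gamma)=1+2\log m+(2\ell+1)(\ell+2+\log\ell)\Big(\tfrac72+\log\big(1+\sqrt{m/\ell}\big)\Big).$$
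*The first inequality is an equality whenever $s(X)$ is atomless given $\mathcal D$.*

**Sharpness.** For $\nu\in\{1,2\}$, let $\alpha_\nu(m,\gamma)$ be the supremum of the failure probability in Proposition $\nu$ over all joint laws of predictions, scores and labels.

**Proposition 3.** *If $\gamma_m\log m\,(\log\log m)^\nu\to\tau\in(0,\infty)$, then*
$$\alpha_\nu(m,\gamma_m)\to1-e^{-\tau},\qquad \gamma_m\Lambda_\nu(m,\gamma_m)\to\tau .$$
*Hence, for fixed $\delta\in(0,1)$, the largest level with failure probability at most $\delta$ under every law is*
$$\gamma^*_\nu(m,\delta)=(1+o(1))\,\frac{-\log(1-\delta)}{\log m\,(\log\log m)^\nu}.$$

Letting $\tau\to0$ shows that neither $\Lambda_1$ nor $\Lambda_2$ can be multiplied by a constant below one. This is finer than optimality of the leading term in the width of the bound, which is the same for all levels $(\log m)^{-1+o(1)}$.

Combining Proposition 3 with the coupling of Rava and Gang gives the following orders for the correction (Remark A1). Freeing the target, or adding a second threshold, costs nothing asymptotically. Doing both costs a factor $\log\log m$.

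| | Fixed target | All targets |
|---|---|---|
| One threshold | $\log m\,\log\log m$ | $\log m\,\log\log m$ |
| Two thresholds | $\log m\,\log\log m$ | $\log m\,(\log\log m)^2$ |

**Comparison with the grid bounds.**

**Proposition 4.** *For FPR, FNR and $1-$PPV, every sample and every $\theta$, we have $U_\gamma(A_\theta,B_\theta)\le\widetilde U_\gamma(\theta)$. The inequality is strict whenever $\widetilde U_\gamma(\theta)<1$.*

## 4 Numerical illustration

The numbers below evaluate the formulas; no new experiment is reported.

**Setup.** Jemelen et al. use $\delta=0.005$, $K=50$ and at most $30{,}000$ calibration points. Their conditional bounds are thus computed at $\gamma=\delta/100$.

**Results.** At this level, $\Lambda_1(30000,\gamma)<97$, and $\Lambda_1$ increases with $m$. By Propositions 1 and 4, each of their non-trivial bounds on FPR, FNR, PPV, SE and SP can be replaced by a strictly better one. The new bounds hold at all thresholds with the same confidence.

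For example, take $n=30{,}000$ and a threshold accepting $6{,}000$ points, including $600$ positives and no false negative. The FNR bound drops from $4.6\%$ to $1.6\%$. This gain in value comes from standard conditioning on the accepted positives. Proposition 1 is what permits it at every threshold.

For two thresholds and $m=30{,}000$, we have $\Lambda_2(m,10^{-6})<4000$, so $\gamma=10^{-6}$ suffices. A union bound over count pairs would involve $4.5\times10^8$ terms.

## 5 Concluding remarks

Exact binomial bounds can be reported along the whole curve of a selective metric at a small, explicit and asymptotically sharp cost.

The optimality statement concerns bands with one common local level. Unequal levels can favour some coverages at the expense of others. When one target is fixed beforehand, the exact calibration of Rava and Gang remains the natural choice. Proposition 2 does not cover the overall misclassification risk, whose errors lie in both tails of the score.

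## A Theoretical results with proofs

We first reduce to uniform variables. We then build a mixture $G$ that is large wherever a bound fails, and control its maximum.

Let $W_1,\dots,W_m$ be i.i.d. uniform on $(0,1)$, and let $\Delta=\{(a,b):a,b>0,\ a+b\le1\}$. Define
$$A(a)=\#\{i:W_i\le a\},\quad B(b)=\#\{i:W_i>1-b\},\quad p_{a,b}=p\Big(A(a),B(b),\frac a{a+b}\Big).$$
For $\mathcal K\subseteq\Delta$, let $F_\gamma(\mathcal K)$ be the event that $p_{a,b}<\gamma$ for some $(a,b)\in\mathcal K$. A *chain* is a set that is totally ordered coordinatewise.

**Lemma A1** (Reduction). *Each failure probability in Propositions 1 and 2 equals $\mathbb P(F_\gamma(\mathcal K))$ for a deterministic countable $\mathcal K$. With one threshold, $\mathcal K$ is a chain. With two thresholds and an atomless score, $\mathcal K$ is dense in $\Delta$. Moreover, $F_\gamma(\mathcal K)\subseteq\{\Pi_m<\gamma\}$ almost surely, with equality when $\mathcal K$ is dense.*

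*Proof.* Acceptance is defined by weak inequalities. A slight relaxation of the thresholds therefore leaves the counts unchanged and preserves a strict violation. So rational thresholds suffice.

With one threshold, set $\zeta=-e^{\kappa_f(X)}$ on $\mathcal E$ and $\zeta=e^{\kappa_f(X)}$ on $\mathcal D\setminus\mathcal E$. With two, set $\zeta=-s(X)$ for FPR and $\zeta=s(X)$ for FNR. Given $\mathcal D$, accepted errors form a lower tail of $\zeta$, of probability $a$. Accepted non-errors form a disjoint upper tail, of probability $b$.

Generate the $\zeta_i$ from the $W_i$ by the quantile transform. Almost surely, at all rational thresholds, the counts are $A(a)$ and $B(b)$, and $M=a/(a+b)$. Thresholds with $ab=0$ almost surely do not fail. Let $\mathcal K$ collect the other pairs. It is a chain for one threshold, by nestedness. It is dense for two thresholds when the score has a continuous distribution function.

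If $(a,b)$ fails with counts $(i,j)$, then $j\ge1$, $a<W_{(i+1)}$ and $b>1-W_{(m+1-j)}$. Hence $p(i,j,R_{ij})<\gamma$. Conversely, suppose $p(i,j,R_{ij})<\gamma$. Take $a$ slightly below $W_{(i+1)}$ and $b$ slightly above $1-W_{(m+1-j)}$, with $a+b<1$. These pairs form a non-empty open set, and all of them fail. □

**Lemma A2** (Binomial tails). *Let $A\ge0$ and $B\ge1$ be integers, $N=A+B$, $R\in(0,1)$ and $Z\sim\mathrm{Bin}(N,R)$. Put $\pi_k=\mathbb P(Z=k)$ and*
$$p=\mathbb P(Z\le A),\quad \ell_p=\log(1/p),\quad h=\pi_A/p,$$
$$d=\mathbb E[NR-Z\mid Z\le A],\quad \eta=\mathbb E[A-Z\mid Z\le A].$$
*Then:*

1. *$d=hBR$ and $h\eta\le1$;*
2. *$d^2\le N\ell_p/2$;*
3. *$h(d-\eta+2\ell_p/3)\le2\ell_p$, and consequently $hd\le2\ell_p+1$.*

*Proof.* (1) We have $(NR-k)\pi_k=(N-k)R\pi_k-(N-k+1)R\pi_{k-1}$. Summing over $k\le A$ gives de Moivre's identity $pd=BR\pi_A$.

The ratio $\pi_{k-1}/\pi_k$ increases with $k$, so by induction $\mathbb P(Z\le k)/\pi_k$ does too. Hence $\mathbb P(Z\le k-1)\le(1-h)\mathbb P(Z\le k)$ for $k\le A$. It follows that $\eta\le\sum_{k\ge1}(1-h)^k\le1/h$.

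(2) Let $q=R-d/N$, so that $\mathbb E[Z\mid Z\le A]=Nq$. Jensen's inequality gives $\mathbb Ee^{\lambda Z}\ge pe^{\lambda Nq}$ for every real $\lambda$. Optimizing in $\lambda$ gives the first inequality in
$$\ell_p\ge N\,\mathrm{kl}(q,R)=N\int_q^R\frac{u-q}{u(1-u)}\,du\ge\frac{d^2}{2N\bar u(1-\bar u)},\qquad \bar u=R-\frac d{3N},$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. The last step is Jensen's inequality for the convex function $1/(u(1-u))$, under the density proportional to $u-q$ on $(q,R)$. Since $\bar u(1-\bar u)\le1/4$, (2) follows.

(3) As $N(1-R)=B+\eta-d$,
$$N\bar u(1-\bar u)\le NR(1-R)+\frac{(2R-1)d}3=R(B+\eta)-\frac{(1+R)d}3.$$
Insert this in the previous display and rearrange:
$$d\Big(d-\eta+\frac{2\ell_p}3\Big)\le2\ell_pRB+\eta(2\ell_pR-d)-\frac{2\ell_pRd}3.$$
If $d-\eta\le4\ell_p/3$, the claim follows from $h\le1$. Otherwise $\eta\le d$ and $2\ell_pR-d\le R(2\ell_p-d)\le2\ell_pR/3$. The right side is then at most $2\ell_pRB$, and we divide by $BR$. The bound on $hd$ follows from $h\eta\le1$. □

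**The mixture.** Fix $0<c\le C\le\infty$ with $c$ finite, and let $\psi(w)=w/(w+c)$. Define
$$T_b(x)=\Big(1+\frac xb\Big)^{B(b)}\min\left\{\psi\Big(\frac{B(b)\,x}{b+x}\Big),\ \frac{C(b+x)}{(B(b)+1)x}\right\},$$
$$G(a,b)=\int_0^a\Big(1-\frac xa\Big)^{A(a)}T_b(x)\,\frac{dx}x.$$
The two powers form the likelihood ratio for moving mass $x$ from the errors to the non-errors. The constants $c$ and $C$ cut off small and large $x$.

**Lemma A3** (A small tail makes $G$ large). *Use the notation of Lemma A2 with $A=A(a)$, $B=B(b)$ and $R=a/(a+b)$. Suppose $p\le1/20$ and $C\ge\frac52(c+d)$. Then*
$$G(a,b)\ge\frac{(1-p)^2}{p\,\big(2\ell_p+1+c\sqrt{(2\ell_p+1)/(BR)}\big)}.\tag{1}$$
*If in addition $p<\gamma$ and $c\le2\ell/3$, then*
$$G(a,b)\ge\frac1{\gamma(2\ell+1)}.\tag{2}$$

*Proof.* Substitute $x=(a+b)(R-q)$. Then
$$1-\frac xa=\frac qR,\qquad 1+\frac xb=\frac{1-q}{1-R},\qquad \frac{Bx}{b+x}=w(q):=\frac{B(R-q)}{1-q}.$$
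Let $Q\sim\mathrm{Beta}(A+1,B)$, whose density is $B\binom NAq^A(1-q)^{B-1}$. We obtain
$$G(a,b)=\frac1{\pi_A}\mathbb E\big[\chi(w(Q));\,Q<R\big],\qquad \chi(w)=\min\Big\{\frac1{w+c},\frac{CB}{(B+1)w^2}\Big\},$$
where the expectation is over $Q$ only.

Realize $Q$ as the $(A+1)$-th smallest of $N$ auxiliary uniforms, and $Z$ as the number of them below $R$. Then $\{Q<R\}=\{Z>A\}$ has probability $1-p$. On this event,
$$\mathbb E[Z-A\mid Q]=1+(B-1)\frac{R-Q}{1-Q}\ge w(Q).$$
Put $\mu=\mathbb E[w(Q)+c\mid Q<R]$. It follows that
$$(1-p)\mu\le\mathbb E(Z-A)_++c=d-\eta+p\eta+c.$$
In particular $\mu\le(c+d)/0.95$, so $C\ge64\mu/27$.

We claim that $\chi(w)\ge(2\mu-w-c)/\mu^2$ for $w>0$. For the first term of the minimum, this is the tangent-line inequality. For the second, use $B/(B+1)\ge1/2$ and $(2\mu-w)w^2\le32\mu^3/27$. Taking expectations,
$$G(a,b)\ge\frac{1-p}{\pi_A\mu}\ge\frac{(1-p)^2}{p\,h(d-\eta+p\eta+c)}.$$

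Lemma A2 gives $hd=h^2BR\le2\ell_p+1$, which proves (1). Under the additional assumptions, it gives $h(d-\eta+p\eta+c)\le2\ell_p+p$. For $p\le1/20$ we have $p(4\ell_p+3)\le1$, and hence $2\ell_p+p\le(1-p)^2(2\ell_p+1)$. Finally, $p(2\ell_p+1)$ increases on $(0,1/20]$, which proves (2). □

**Lemma A4** (Maximal inequalities). *Along a finite chain listed in decreasing order, $G$ is a non-negative supermartingale for the filtration of the counts. Suppose further that $C<\infty$, and put $I=2+\log(C/c)$. For countable $\mathcal K\subseteq\Delta$, $y>0$ and $\lambda>1$,*
$$\mathbb P\big(\exists(a,b)\in\mathcal K:G(a,b)\ge y\big)\le\begin{cases}I/y&\text{if $\mathcal K$ is a chain,}\\[4pt] \dfrac{(1+\lambda)I+2}y+e^{1-\lambda}(1+\lambda\log m)&\text{in general.}\end{cases}$$

*Proof.* By monotone convergence we may take $\mathcal K$ finite.

*Step 1: thinning.* Let $a'\le a$ and $b'\le b$. Given the counts so far, the next counts are independent, with laws $A'\sim\mathrm{Bin}(A,a'/a)$ and $B'\sim\mathrm{Bin}(B,b'/b)$. For $x<a'$, this gives $\mathbb E(1-x/a')^{A'}=(1-x/a)^A$. For any function $\varphi$, it gives
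$$\mathbb E\big[(1+x/b')^{B'}\varphi(B')\big]=(1+x/b)^B\,\mathbb E\varphi(B''),\qquad B''\sim\mathrm{Bin}\Big(B,\frac{b'+x}{b+x}\Big).$$
Moreover,
$$\mathbb E\frac{B''}{b'+x}=\frac B{b+x},\qquad \mathbb E\frac{b'+x}{B''+1}\le\frac{b+x}{B+1}.$$
By concavity of $\psi$ and of the minimum, $T_b(x)$ is a supermartingale as $b$ decreases. Multiply the two factors and integrate over $x<a'$. The omitted range $[a',a)$ contributes non-negatively to $G(a,b)$, so $G$ is a supermartingale.

*Step 2: chains.* Put $\omega(x)=\min\{mx/c,\,1,\,C/(mx)\}$. Then
$$\int_0^\infty\omega\,\frac{dx}x=I,\qquad\int_0^\infty\omega\log(1/\omega)\,\frac{dx}x=2.$$
Given $W_{(1)}>x$, the sample is uniform on $(x,1)$. Step 1 then shows that $(1-x)^mT_b(x)$ is a supermartingale as $b$ decreases from $1-x$. It starts at no more than $\omega(x)$, because $B(1-x)=m$.

Let $\mathcal F_a$ be generated by the variables $W_i\mathbf 1\{W_i>a\}$. It grows as $a$ decreases. For $(a,b)\in\Delta$ and $x<a$, the variable $T_b(x)$ is $\mathcal F_a$-measurable, and
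$$\mathbb P(W_{(1)}>x\mid\mathcal F_a)=(1-x/a)^{A(a)}.\tag{3}$$
Therefore
$$\mathbb EG(a,b)=\int_0^a\mathbb E[T_b(x);W_{(1)}>x]\,\frac{dx}x\le I.$$
Ville's maximal inequality for non-negative supermartingales settles the case of chains.

*Step 3: general sets.* Let $H(x)$ be the maximum of $\min\{(1-x)^mT_b(x),e^\lambda\}$ over the second coordinates $b\le1-x$ of $\mathcal K$, or $0$ if there are none. Ville's inequality gives
$$\mathbb E[H(x)\mid W_{(1)}>x]\le\int_0^{e^\lambda}\min\{1,\omega(x)/v\}\,dv=\omega(x)\Big(1+\lambda+\log\frac1{\omega(x)}\Big).$$
Hence
$$\Xi=\int_0^1\mathbf 1\{W_{(1)}>x\}(1-x)^{-m}H(x)\,\frac{dx}x$$
has mean at most $(1+\lambda)I+2$.

Let $\mathcal B$ be the event that $e^{-mx}(1+x/b)^{B(b)}>e^\lambda$ for some $x>0$ and some second coordinate $b$ of $\mathcal K$. By (3), for $(a,b)\in\mathcal K$,
$$\mathbb E[\Xi\mid\mathcal F_a]\ge\int_0^a(1-x/a)^{A(a)}\min\{T_b(x),e^\lambda(1-x)^{-m}\}\,\frac{dx}x.$$
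Outside $\mathcal B$, the right side equals $G(a,b)$. The left side is a martingale as $a$ decreases, so it reaches $y$ with probability at most $\mathbb E\Xi/y$.

*Step 4: the event $\mathcal B$.* We use a standard peeling argument. Let $\phi(v)=v-1-\log v$, which decreases on $(0,1]$. Maximizing over $x$ shows that on $\mathcal B$, some $b$ satisfies $B:=B(b)>mb$ and $B\phi(mb/B)>\lambda$.

Put $\varrho=\lambda/(\lambda-1)$. Then $\varrho^k\le B<\varrho^{k+1}$ for one of at most $1+\lambda\log m$ integers $k\ge0$. Define $v_k\in(0,1)$ by $\phi(v_k)=\lambda/\varrho^{k+1}$, and let $x_k=\varrho^k(1-v_k)/m$. We have $mb\le v_kB$, and $u\mapsto(1+z/u)^u$ increases for $z>0$. Thus
$$e^{-mx_k}(1+x_k/b)^B\ge e^{-mx_k}\Big(1+\frac{mx_k}{v_k\varrho^k}\Big)^{\varrho^k}=e^{\varrho^k\phi(v_k)}=e^{\lambda-1}.$$
For fixed $k$, the left side is a martingale as $b$ decreases from $1$, and it starts at no more than $1$. Ville's inequality and a union bound over $k$ give $\mathbb P(\mathcal B)\le e^{1-\lambda}(1+\lambda\log m)$. □

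### Proof of Proposition 1

By Lemma A1 and monotone convergence, it suffices to treat a finite chain. Take $c=2\ell/3$ and $C=\infty$. By (2), failure forces $G\ge1/(\gamma(2\ell+1))$ somewhere on the chain.

Let $A,B,R,G_0$ be the values at the largest point of the chain. Condition on $N=A+B$, so that $A\sim\mathrm{Bin}(N,R)$. There is no failure if $N=0$. Otherwise put
$$k=\max\big\{0,\lceil NR-\sqrt{N\ell/2}\,\rceil\big\}.$$
Hoeffding's inequality gives $\mathbb P(A<k\mid N)\le\gamma$. Applying Ville's inequality conditionally on $(A,B)$,
$$\mathbb P(\text{failure}\mid N)\le\gamma+\gamma(2\ell+1)\,\mathbb E[G_0;A\ge k\mid N].\tag{4}$$

After the substitution in Lemma A3, the two powers in $G_0$ form the likelihood ratio of $\mathrm{Bin}(N,q)$ to $\mathrm{Bin}(N,R)$. Writing $\mathbb E_q$ for expectation under the former,
$$\mathbb E[G_0;A\ge k\mid N]=\int_0^R\mathbb E_q\Big[\psi\Big(\frac{(N-A)(R-q)}{1-q}\Big)\mathbf 1\{A\ge k\}\Big]\frac{dq}{R-q}.$$
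The first factor decreases in $A$ and the second increases. By Chebyshev's association inequality and Jensen's inequality, the inner expectation is at most $\psi(N(R-q))\,\mathbb P_q(A\ge k)$.

Put $g(y)=\mathbb P_{R-y/N}(A\ge k)$ and $V=\int_0^{NR}g$. Since $\int_0^yg\le y$,
$$\mathbb E[G_0;A\ge k\mid N]\le\int_0^{NR}\frac{g(y)\,dy}{c+y}\le\int_0^{NR}\frac{g(y)\,dy}{c+\int_0^yg}=\log(1+V/c).$$
The derivative in $q$ of $\mathbb E(\mathrm{Bin}(N+1,q)-k)_+$ is $(N+1)\mathbb P_q(A\ge k)$. Also $\mathbb E(\mathrm{Bin}(N,R)-NR)_+\le\sqrt N/4$. Therefore
$$V\le\mathbb E(\mathrm{Bin}(N+1,R)-k)_+\le1+\sqrt{N\ell/2}+\sqrt N/4.$$
For $N\ge4$, using $\ell\ge\log20$, this is at most $\sqrt{N\ell/2}+\frac34\sqrt N\le\sqrt{4N\ell/3}$. For $N\le3$, we have $V\le N\le\sqrt{4N\ell/3}$ directly. So $V/c\le\sqrt{3m/\ell}$, and (4) concludes. □

### Proof of Proposition 2

Lemma A1 gives the first inequality and its equality case. It also gives $\mathbb P(\Pi_m<\gamma)=\mathbb P(F_\gamma(\mathcal K))$ for $\mathcal K=\Delta\cap\mathbb Q^2$.

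Suppose that $(a_0,b)\in\mathcal K$ fails. The map $a\mapsto p_{a,b}$ is right-continuous and tends to $1$ at $0$. It decreases continuously and strictly between sample points, and jumps only upwards. So it equals $\gamma$ at $a^*=\inf\{a:p_{a,b}<\gamma\}$, and $a^*<a_0$. A rational $a$ slightly above $a^*$ then satisfies $\ell<\ell_p\le1.1\,\ell$. At this point Lemma A2 gives $d\le\sqrt{0.55\,m\ell}$.

Take $c=2\ell/3$ and $C=3c(1+\sqrt{m/\ell})$. Then $C\ge\frac52(c+d)$, so (2) applies. Lemma A4 with $\lambda=\ell+1+\log\ell$ yields
$$\mathbb P(\Pi_m<\gamma)\le\gamma(2\ell+1)\Big[(1+\lambda)\Big(2+\log3+\log\big(1+\sqrt{m/\ell}\big)\Big)+2\Big]+\frac{\gamma(1+\lambda\log m)}\ell.$$
Since $1+\lambda\ge6$, $\lambda\le2\ell$ and $2+\log3+\frac13\le\frac72$, this is at most $\gamma\Lambda_2(m,\gamma)$. □

### Proof of Proposition 3

Write $\gamma=\gamma_m$. Then $\ell\sim\log\log m$ and $\Lambda_\nu\sim\ell^\nu\log m$, which gives the second limit. The formula for $\gamma_\nu^*$ follows from the first limit, since $\alpha_\nu$ is monotone in $\gamma$. We now prove the first limit. Let $\bar\Phi$ be the standard normal tail function.

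**Upper bound.** Let $\mathcal K$ be countable, and a chain if $\nu=1$. All estimates below are uniform in $\mathcal K$. Fix an integer $J>\tau$. Split $\mathcal K$ into $\mathcal K_1,\dots,\mathcal K_J$ by assigning $(a,b)$ to the least $k\ge1$ with $m\min(a,b)\le m^{k/J}$.

Raising a $W_i$ can only lower $A(a)$ and raise $B(b)$. So each $F_\gamma(\mathcal K_k)$ is an increasing event in $(W_1,\dots,W_m)$. Decreasing events of independent variables are positively correlated [Harris, 1960], whence
$$1-\mathbb P(F_\gamma(\mathcal K))\ge\prod_{k=1}^J\big(1-\mathbb P(F_\gamma(\mathcal K_k))\big).\tag{5}$$

Let $\Omega$ be the event that $F_{\gamma^2}(\mathcal K)$ does not occur and that
$$\frac{A(u)}{mu},\ \frac{B(u)}{mu}\in\Big[\frac12,\frac32\Big]\quad\text{for all }u\in[m^{1/J-1},1].$$
Both ratios are reverse martingales. Kolmogorov's inequality and Proposition 2 give
$$\mathbb P(\Omega^c)\le8m^{-1/J}+\gamma^2\Lambda_2(m,\gamma^2)\to0.$$

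On $\Omega\cap F_\gamma(\mathcal K_k)$, some point of $\mathcal K_k$ has $\ell<\ell_p\le2\ell$ and $\min(A,B)\le2m^{k/J}$. Lemma A2 gives $d^2\le(4\ell+1)BR$. Together with $BR\le NR\le A+d$, this implies $BR\le2A+4\ell+1$. Since also $BR\le B$, we get $d=O(\sqrt\ell\,m^{k/(2J)})$.

For large $m$, Lemma A3 therefore applies with
$$c=m^{(k-1)/(2J)},\qquad C=\ell\,m^{k/(2J)}.$$
For $k=1$ we use (2). For $k\ge2$ we use (1), noting that $BR\ge\frac{mb}2\cdot\frac a{a+b}\ge c^2/4$ and $p\ell_p\le\gamma\ell$. In both cases,
$$G\ge\frac{1-o(1)}{2\gamma\ell}.$$
Here $I\sim\log m/(2J)$. Apply Lemma A4, with $\lambda=\ell+1+\log\ell$ if $\nu=2$. It gives
$$\mathbb P(F_\gamma(\mathcal K_k))\le(1+o(1))\frac{\gamma\ell^\nu\log m}J+o(1)\to\frac\tau J.$$
By (5), $\limsup\alpha_\nu\le1-(1-\tau/J)^J$. Let $J\to\infty$.

For both lower bounds, fix $\varepsilon\in(0,1)$ and define $z$ by $\bar\Phi(z)=(1-\varepsilon)\gamma$. Then $z^2\sim2\ell$.

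**Lower bound, one threshold.** Given $\mathcal D$, let $\kappa_f(X)$ be uniform and independent of $\mathcal E$, and let $\mathcal E$ have a fixed probability $r\in(0,1)$. Then $M(\theta)=r$ wherever coverage is positive. The numbers $Z_k$ of errors among the $k$ most confident points form a Bernoulli($r$) walk.

We use the theorem of Darling and Erdős [1956]. For partial sums $\Sigma_k$ of i.i.d. variables with mean $0$, variance $1$ and finite third absolute moment, and with $u=\log\log m$,
$$\mathbb P\Big(\sqrt{2u}\,\max_{k\le m}\frac{\Sigma_k}{\sqrt k}\le2u+\tfrac12\log\frac u{4\pi}+x\Big)\to e^{-e^{-x}}.$$
By Mills' ratio, the critical value corresponding to $x$ has normal tail asymptotic to $e^{-x}/(u\log m)$. Hence $(kr-Z_k)/\sqrt{kr(1-r)}$ exceeds $z$ for some $k\le m$ with probability tending to $1-e^{-(1-\varepsilon)\tau}$.

By the same theorem at horizon $(\log m)^4$, indices $k\le(\log m)^4$ contribute $o(1)$ to this probability. For larger $k$, the Berry–Esseen error is $O((\log m)^{-2})=o(\gamma)$, so an exceedance implies $p(Z_k,k-Z_k,r)<\gamma$. Let $\varepsilon\to0$.

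**Lower bound, two thresholds.** By Proposition 2, $\alpha_2=\mathbb P(\Pi_m<\gamma)$.

*Step 1: Gaussian approximation.* Uniform spacings are normalized i.i.d. exponentials. So $(R_{k-1,j})_{k,j\le m/2}$ has the joint law of $\Gamma_k/(\Gamma_k+\Gamma'_j)$, where $\Gamma$ and $\Gamma'$ are independent walks with standard exponential steps.

By Komlós et al. [1976], we may take $\Gamma_k=k+\beta(k)+O(\log k)$ almost surely, for a Brownian motion $\beta$. The same holds for $\Gamma'$ with an independent Brownian motion $\beta'$. Define
$$\mathcal Y(x,y)=\frac{\beta(x)/x-\beta'(y)/y}{\sqrt{1/x+1/y}}.$$
Let $x,y\in[(\log m)^8,m/2]$, and put $k=\lfloor x\rfloor$, $j=\lfloor y\rfloor$, $N=k+j-1$, $R=R_{k-1,j}$ and $v=\min(x,y)$. Almost surely and uniformly in $x,y$,
$$\Gamma_k/k=1+\beta(x)/x+O(\log m/v),\qquad \beta(x)/x=O\big(\sqrt{\log m/v}\big),$$
and likewise for $\Gamma'$. Therefore
$$\frac{NR-(k-1)}{\sqrt{NR(1-R)}}=\frac{j\Gamma_k-(k-1)\Gamma'_j}{\sqrt{N\Gamma_k\Gamma'_j}}=\mathcal Y(x,y)+O\Big(\frac{\log m}{\sqrt v}\Big).$$
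The variance $NR(1-R)$ is of order $v$, so the Berry–Esseen theorem gives
$$p(k-1,j,R)=\bar\Phi(\mathcal Y(x,y))+O((\log m)^{-3}).$$
The error is $o(\gamma)$. It thus suffices to bound from below the probability that $\mathcal Y>z$ somewhere in this range.

*Step 2: one block.* In the coordinates $(\sigma,\sigma')=(1/x,1/y)$, the field $\mathcal Y$ is a standardized Brownian increment over $[-\sigma,\sigma']$, as in Siegmund and Venkatraman [1995]. Its correlation at a small displacement $(v_1,v_2)$ is
$$1-(1+o(1))\,\frac{|v_1|+|v_2|}{2(\sigma+\sigma')}.$$

We use the following case of Chan and Lai [2006, Theorem 2.1]. Consider a continuous, centred, unit-variance Gaussian field on a neighbourhood of a compact rectangle in $\mathbb R^2$, with correlation below $1$ between distinct points. Suppose its local correlation at $u$ is uniformly $1-(1+o(1))\vartheta(u)(|v_1|+|v_2|)$, with $\vartheta$ continuous and positive. Then, as $z\to\infty$, its maximum over the rectangle exceeds $z$ with probability asymptotic to $z^4\bar\Phi(z)\int\vartheta^2$.

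Fix $T>2$. Let $E_k$ be the event that $\mathcal Y>z$ somewhere on $[e^{k(T+1)},e^{k(T+1)+T}]^2$. By Brownian scaling, all $E_k$ have the same probability
$$\varpi\sim\tfrac14z^4\bar\Phi(z)\,I_T,\qquad I_T=\iint_{[e^{-T},1]^2}\frac{d\sigma\,d\sigma'}{(\sigma+\sigma')^2}=\log\frac{(1+e^T)^2}{4e^T}.$$
The range in Step 1 contains $n_m\sim\log m/(T+1)$ blocks, and
$$n_m\varpi\to\tau':=\frac{(1-\varepsilon)\tau I_T}{T+1}.$$

*Step 3: many blocks.* The process $e^{-u/2}(\beta(e^u),\beta'(e^u))$ is a planar Ornstein–Uhlenbeck process. Gaussian hypercontractivity [Nelson, 1973] states that $\mathbb E[\varphi_1(\xi_1)\varphi_2(\xi_2)]\le\|\varphi_1\|_{1+\rho}\|\varphi_2\|_{1+\rho}$ for $\rho$-correlated standard Gaussian vectors $\xi_1,\xi_2$. Combined with the Markov property, it shows that a past event $E$ and a future event $E'$ separated by time at least $g$ satisfy
$$\mathbb P(E\cap E')\le\big(\mathbb P(E)\mathbb P(E')\big)^{1/(1+e^{-g/2})}.\tag{6}$$

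The events $E_k$ and $E_{k'}$ are separated by time at least $|k-k'|$. By (6), pairs with $1\le|k-k'|<\ell$ have total intersection probability at most $n_m\ell\,\varpi^{1.2}\to0$. Every more distant pair has intersection probability at most $(1+o(1))\varpi^2$.

For a fixed integer $J>\tau'$, form $J$ groups of $(1-o(1))n_m/J$ consecutive blocks, separated by $\lceil\ell\rceil$ unused blocks. By Bonferroni's inequality, each group contains an exceedance with probability at least $\tau'/J-(\tau'/J)^2/2-o(1)$. Applying (6) repeatedly to the complementary events,
$$\limsup_m\ \mathbb P(\text{no exceedance})\le\Big(1-\frac{\tau'}J+\frac{\tau'^2}{2J^2}\Big)^J.$$
Let $J\to\infty$, then $T\to\infty$ and $\varepsilon\to0$. This gives $\liminf\alpha_2\ge1-e^{-\tau}$. □

**Remark A1** (Fixed target). The following comparison is the idea of Rava and Gang [2026]. Fix $r\in(0,1)$, and suppose that $U_\gamma(A(a),B(b))<r\le a/(a+b)$. With $u=a+b$, we have $A(ru)\le A(a)$ and $B((1-r)u)\ge B(b)$. So the point $(ru,(1-r)u)$ fails. Such points form a chain, and the upper bound for $\nu=1$ applies even with two thresholds. The constant-rate law above attains it, with $s=(2f-1)e^{\kappa_f}$ in the two-threshold case.

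### Proof of Proposition 4

Write $A=A_\theta$, $B=B_\theta$, $N=A+B$, $N'=N_\theta$ and $u=N'U_\gamma(A,N'-A)$. The case $N=0$ is trivial. Otherwise it suffices to show $U_\gamma(A,B)\le u/N$, because the denominator of $\widetilde U_\gamma$ is strictly smaller than $N$. This is clear if $N=N'$ or $u\ge N$, so assume $u<N<N'$.

An integer binomial mean is a median [Kaas and Buhrman, 1980]. This gives $u\ge A$, so $B\ge1$ and $k:=A+1\le N'-1$. For $Z\sim\mathrm{Bin}(N',k/N')$, we have $\mathbb P(Z\le k)\ge1/2$ and
$$\frac{\mathbb P(Z=k-1)}{\mathbb P(Z=k)}=\frac{N'-k}{N'-k+1}\ge\frac12.$$
Hence $\mathbb P(Z\le A)\ge1/6>\gamma$, and so $u\ge A+1$.

By Hoeffding [1956, Theorem 4], if $\Sigma$ is a sum of $N'$ independent Bernoulli variables with $\mathbb E\Sigma=u\ge A+1$, then $\mathbb P(\Sigma\le A)\le\mathbb P(\mathrm{Bin}(N',u/N')\le A)$. The right side equals $\gamma$. Take $N$ success probabilities equal to $u/N$ and the others equal to $0$. This gives $p(A,B,u/N)\le\gamma$, as required. □

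## B Implementation

Choose $\gamma\le1/20$ with $\gamma\Lambda_\nu(m,\gamma)\le\delta$. Sort the scores and report $U_\gamma(A,B)$ at any thresholds of interest. Each value is one Beta quantile.

With two thresholds, $\gamma$ can instead be calibrated by simulation. Draw $b$ independent copies of $\Pi_m$, with $k=\lfloor\delta(b+1)\rfloor\ge1$, and let $\gamma$ be the $k$-th smallest. Lemma A1 does not use the restriction $\gamma\le1/20$. By exchangeability, the failure probability over the data and the simulation is therefore at most $k/(b+1)\le\delta$, and it equals $k/(b+1)$ for atomless scores.
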